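# When Symmetry Makes Transformation Synchronization Easier

Claude

*Autonomous unpublished manuscript*

## Abstract

A match between two scans of a symmetric object gives their relative pose only up to a symmetry. Recovering all $K$ poses of every scan from such matches, known as $K$-best synchronization, has been regarded as harder than the single-best problem. We prove that symmetry can make the problem strictly easier, with matching upper and lower bounds in two settings.

The first is a random graph on $n$ scans with average degree $d$. On average $c$ matches per scan are exact up to a random symmetry, and the others are generic outliers. Assume $100\log n\le c\le n^{o(1)}$ and $\theta=\log d/\log c\ge2$. Among algorithms that only compose, invert and compare transformations, the optimal number of operations is $n^{(1+o(1))\theta^2/(3\theta-2)}$ for every fixed, unknown, nontrivial finite symmetry group. Without symmetry it is $n^{(1+o(1))\theta/2}$.

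The second is a grid of rotations with small smooth isotropic noise, a known symmetry group, uniformly random symmetries in the matches, and unrestricted estimators. The least grid dimension in which drift can be avoided is one for octahedral and icosahedral objects, two for tetrahedral and dihedral objects, and three for objects with cyclic or no symmetry.

## 1. Introduction

Transformation synchronization estimates the poses of many scans from relative transformations computed between pairs. Sun, Zhuo, Mohan and Huang [20] introduced its $K$-best version, in which the object has $K$ symmetries and each correct match follows any one of them. They solve it by propagating transformations along edges and clustering the results. Their guarantee needs polynomially large degree and an inlier rate above $0.9$. They describe the problem as apparently much harder than the single-best one, because even the correct matches contradict each other.

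This paper asks what symmetry actually costs, and finds that those contradictions are useful. The product of correct matches around a cycle through scan $i$ is a symmetry of the object, written in the coordinates of scan $i$. If it is not the identity, we call it a *compass*. A compass does not depend on any choice of world frame, so compasses found in distant parts of the graph can be compared directly. An asymmetric object has no compass. We determine what compasses are worth against two obstacles.

**Outliers.** Consider a random graph of degree $d$ in which a fraction $p_g$ of the matches are exact and the others are generic. We work in the range $p_g^2d\le1$, at or below the spectral (Kesten–Stigum) threshold, and write $d=(p_gd)^\theta$. We assume $100\log n\le p_gd\le n^{o(1)}$. For black-box algorithms, which only compose, invert and compare transformations, Theorem 4.1 shows that any nontrivial finite symmetry lowers the optimal exponent of $n$

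$$\text{from}\quad \frac\theta2\quad\text{to}\quad\frac{\theta^2}{3\theta-2}.$$

At $\theta=6$, for example, a symmetric object is solved in total time $n^{9/4+o(1)}$, while an asymmetric one needs $n^{3-o(1)}$ black-box operations. The lower bound uses no hardness conjecture. It covers adaptive algorithms that form arbitrary products, even of exponential length.

**Drift.** On one- and two-dimensional grids, small rotation errors accumulate over distance and no estimator can remove them [1]. Theorem 4.3 determines when a known finite symmetry group $H$ removes this obstacle, under smooth isotropic noise and uniformly random symmetries in the matches. The critical dimension is $1$, $2$ or $3$ according as $N(H)/H$ is trivial, finite and nontrivial, or infinite. Here $N(H)$ is the normalizer of $H$.

## 2. Related Works

**Synchronization with symmetry.** The closest work is [20]. Joint recovery of maps and symmetries is studied in [19], and multimodal pose distributions in [4]. The guarantee of [20] allows adversarial outlier values. Our random-graph model requires generic outliers, but allows a vanishing inlier rate. Cycle products are interpreted as holonomy in [9]. Using scene structure as an orientation reference is familiar from Manhattan-world methods [8]. We extract the reference from the matches alone.

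**Spectral and convex techniques.** For random outliers, the spectral method succeeds above the scale $p_g^2d\asymp1$ [18]. Convex relaxations give exact recovery at a large enough constant inlier rate [22]. Existing evidence of hardness below the spectral threshold, such as [15], is based on low-degree polynomials.

**Cycle-based techniques.** Exact cycle tests over large groups appear in [6]. The guarantees of [13, 14] under uniform corruption require more than $p_g^2d\ge1$. Birthday collisions between walks are used for graph testing in [10, 21]. In block models with many communities, long walks [7] or a few revealed labels [12] help below the spectral threshold. Our clustering step is a birthday argument of this kind. Its new feature is that the input supplies its own revealed labels.

**Black-box lower bounds.** Our computational model follows [2, 17]. The proof borrows the fact that a concatenation creates few new short substrings [5], closure under dense extensions [16], and balanced cycles from gain graphs [23]. The case $K=1$ is included as the baseline for comparison.

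**Grids.** Abbe et al. [1] treat synchronization on grids without symmetry. We adapt their use of unpredictable paths [3] and of a Mermin–Wagner argument, and we use a Peierls contour count. The dependence of the critical dimension on the symmetry group appears to be new.

## 3. Approach

### 3.1. Problem Statement and Approach Overview

**Problem statement.** Scan $i$ has an unknown pose $X_i\in SE(3)$, and the object has an unknown finite symmetry group $H<SE(3)$ of order $K$. Each edge $ij$ of a graph $\mathcal G$ carries

$$T_{ij}=X_i\,\xi_{ij}\,X_j^{-1},\qquad T_{ji}=T_{ij}^{-1}.$$

The edge is *good* if $\xi_{ij}\in H$, and an *outlier* otherwise. For a walk $P$, let $T_P$ and $\xi_P$ be the ordered products along $P$. Paths are self-avoiding.

*Exact recovery* means finding $Y_1,\dots,Y_n$ and $\hat H$ such that, for one common $g$, we have $\hat H=g^{-1}Hg$ and $Y_i\in X_iHg$ for all $i$. Then $Y_i\hat H$ lists the $K$ poses of scan $i$.

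The algorithm knows a constant $K_{\max}\ge K$, the expected degree $d$, and the expected good degree $c$. Put $\theta=\log d/\log c$ and $L=\log n/\log c$.

**Approach overview.** A *compass* at scan $i$ is a non-identity element of $X_iHX_i^{-1}$. We collect $s$ compasses from short cycles, at a cost of about $s^\theta$. We spread them by propagation and clustering, at a cost of about $s(n/s)^{\theta/2}$. Poses are computed last. The two costs balance at $s=n^\sigma$ with $\sigma=\theta/(3\theta-2)$, which is the default value of $\sigma$.

### 3.2. Preprocessing: Finding Compasses

For every cycle $C$ of length $\ell=\lceil\sigma L\rceil+3$, compute $T_C$ starting from one of its scans $i$. If $T_C\ne1$ and its order is at most $K_{\max}$, make $i$ a *seed* with value $a_i=T_C$.

If no seed is found, use the *pose variant*: take one arbitrary scan as the only seed, with the identity as its value.

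### 3.3. Compass Propagation and Clustering

Split the scans into fixed halves $V_1,V_2$. In each round, keep as many seeds as possible up to $s_*=\lfloor n/c^2\rfloor$. Call this set $S$ and let $s=|S|$. Put $m=\lfloor\sqrt{sn}\rfloor$ and $b=\lfloor c/13\rfloor$. Let $t$ be the least integer with $b^{t-1}\lceil s/K_{\max}\rceil\ge m$.

1. *Propagation.* For $k=1,2$, take every path $P$ of length $t$ from a scan $z\notin S$ to a seed $u$, with interior in $V_k\setminus S$. Send $T_Pa_uT_P^{-1}$ to $z$. In the pose variant, send $T_Pa_u$.
2. *Clustering.* Accept $z$, with value $a_z$, if $a_z$ arrives for both $k=1$ and $k=2$.

The accepted scans are the seeds of the next round. Stop after a round with $s=s_*$.

### 3.4. Estimation of K

Keep an edge $ij$ between scans accepted in the last round if $a_iT_{ij}a_jT_{ij}^{-1}$ has order at most $K_{\max}$. In the pose variant, test $a_i^{-1}T_{ij}a_j$ instead.

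Let $U$ be the largest component of the kept edges. Take a spanning tree of $U$ with root $r$, and let $Y_i$ be the product along the tree from $i$ to $r$. Let $\hat H$ be the set of values $Y_i^{-1}T_{ij}Y_j$ over the kept edges in $U$. The estimate of $K$ is $|\hat H|$.

### 3.5. Postprocessing: The Remaining Scans

While some $z\notin U$ has distinct neighbors $i,j\in U$ with $T_{zi}Y_i\hat H=T_{zj}Y_j\hat H$, set $Y_z=T_{zi}Y_i$ and add $z$ to $U$.

## 4. Analysis

All proofs are in the supplemental material. "With high probability" (w.h.p.) means with probability $1-o(1)$.

**Noise model on random graphs.** Fix $H$ and $K_{\max}$.

- Each pair is an edge independently with probability $d/n$. Each edge is good independently with probability $p_g=c/d$.
- Each pair $i<j$ has an independent *mode* $h_{ij}=h_{ji}^{-1}\in H$, which takes every value with probability at least $1/K_{\max}$. On good edges, $\xi_{ij}=h_{ij}$.
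- Given all of this, the poses and the outlier values $\xi_{ij}$, $i<j$, have an arbitrary joint density.
- We assume $100\log n\le c\le n^{o(1)}$ and $c^2\le d\le n$. Thus $\theta\ge2$, and $\theta$ may grow with $n$.

**Black-box algorithms.** Such an algorithm knows $\mathcal G$ and stores transformations in registers, one of which holds the identity. One *operation* loads some $T_{ij}$, inverts a register, or multiplies two registers. The algorithm is told for free which registers are equal, but cannot read their entries. All other computation is free. It outputs registers $Y_1,\dots,Y_n$. A pair $(i,j)$ is *correct* if $Y_iY_j^{-1}\in X_iHX_j^{-1}$.

**Theorem 4.1 (Main theorem).** *In the random-graph model with $K\ge2$, let $\tau=\theta^2/(3\theta-2)$.*

1. *W.h.p. the algorithm of Section 3 achieves exact recovery with $n^{(1+o(1))\tau}$ operations.*
2. *Fix $\zeta>0$. For any randomized black-box algorithm using at most $n^{(1-\zeta)\tau}$ operations, the expected fraction of correct pairs is $o(1)$. This holds even if the algorithm is designed for the given $H$.*

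*For $K=1$, both statements hold with $\tau=\theta/2$.*

The advantage survives when all computation is charged.

**Proposition 4.2.** *In the same model with $K\ge2$, run the algorithm with $\sigma=\min\{\frac{\theta}{3\theta-2},\frac{\theta-2}{2\theta-2}\}$. W.h.p. it achieves exact recovery in time $n^{(1+o(1))(\sigma+(1-\sigma)\theta/2)}$ on a real RAM. This exponent is less than $\theta/2$ for all $\theta>2$, and equals $\tau$ for $\theta\ge3+\sqrt5$.*

On the complete graph with $c=100\log n$, the optimal black-box cost is $n^{(1/3+o(1))\log n/\log\log n}$ with symmetry. Without symmetry, $1/3$ becomes $1/2$.

The method of [20] is a black-box algorithm once its grid comparison is replaced by exact equality. In this model, its list size times its number of rounds must therefore be at least $n^{\tau-1-o(\theta)}$. The lower bound does not cover methods that read matrix entries.

**Noise model on grids.** Replace $SE(3)$ by a compact connected Lie group $G$, such as $SO(3)$, with a bi-invariant Riemannian distance. Let $H<G$ be finite. Scans are indexed by $\mathbb Z^D$, and pairs at $\ell_1$-distance one or two are matched, so that cycles exist even for $D=1$.

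On each edge, independently, $\xi_{ij}=h_{ij}\nu_{ij}$. The mode $h_{ij}$ is uniform on $H$. The independent noise $\nu_{ij}$ has a smooth positive density $f$, invariant under conjugation and inversion. This permits a small fraction of uniform outliers. Put $\eta=\mathbb E\operatorname{dist}(\nu,1)$ and

$$\operatorname{err}(i,j)=\inf_{\hat R}\ \sup_X\ \mathbb E\operatorname{dist}\big(\hat R,\;X_iHX_j^{-1}\big),$$

where $\hat R$ ranges over all estimators that know $H$, $f$ and every measurement.

**Theorem 4.3.** *In the grid model, let $D^*=1,2,3$ according as $N(H)/H$ is trivial, finite and nontrivial, or infinite.*

1. *If $D\ge D^*$, then $\sup_{i,j}\operatorname{err}(i,j)\to0$ as $\eta\to0$.*
2. *If $D<D^*$, there is a constant $\delta_H>0$ such that $\liminf_{|i-j|\to\infty}\operatorname{err}(i,j)\ge\delta_H$ for every $f$, however small $\eta$ is.*

For $G=SO(3)$, the standard list of normalizers gives:

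| Symmetry | $N(H)/H$ | $D^*$ |
|---|---|---|
| octahedral, icosahedral | trivial | 1 |
| tetrahedral, dihedral of order at least 4 | finite, nontrivial | 2 |
| cyclic, none | infinite | 3 |

## 5. Conclusions

The ambiguity of a symmetric object carries information that does not depend on the world frame. We have determined its value for black-box algorithms with exact inliers on random graphs, and for unrestricted estimators on noisy grids. It remains open whether reading matrix entries can beat the exponent of Theorem 4.1, and how much inlier noise the speedup tolerates.

---

# Supplemental Material

## A. Analysis of the Algorithm

Write $x\lesssim y$ for $x\le n^{o(\theta)}y$. Since $c\to\infty$ and $L\to\infty$, each of $d$, $2^{O(L)}$ and $(\log n)^{O(\theta)}$ is $\lesssim1$. W.h.p. all degrees are at most $2d$, and we assume this throughout. For $e\ge v$, the expected number of subgraphs of $G(n,x/n)$ with $v$ vertices and $e$ edges is at most

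$$\binom nv\binom{\binom v2}{e}\Big(\frac xn\Big)^e\le(4x)^e\Big(\frac vn\Big)^{e-v}.\tag{1}$$

### A.1. Outliers are never accepted

**Lemma A.1.** *Almost surely, $H$, the poses and the outlier values generate the free product $\Gamma$ of $H$ with the free group on the poses and outlier values.*

*Proof.* A finite subgroup of $SE(3)$ injects into $SO(3)$, so it suffices to treat rotation parts. View $SO(3)$ inside $PSL_2(\mathbb C)$, acting on the Riemann sphere. Choose small discs $D_k^\pm$ whose $H$-translates are all disjoint. Choose Möbius maps $y_k$ taking the exterior of $D_k^-$ onto the interior of $D_k^+$.

A reduced word containing some $y_k$ sends a point outside all the translates into one of them, so it is not the identity. Thus every nontrivial word defines a polynomial map on a power of $SL_2(\mathbb C)$ that is not identically $\pm I$. Since $SU(2)$ is connected and Zariski dense, the word equals $\pm I$ only on a null set of rotations. There are countably many words. ∎

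A cycle containing an outlier therefore has a product of infinite order, so preprocessing produces only compasses.

Call a seed value *true* if it is a compass. In the pose variant started at $r_0$, call $a_i$ true if it lies in $X_iHX_{r_0}^{-1}$. Suppose all seed values are true and $z$ is accepted through paths $P$ and $Q$. Since $t\ge2$, every edge of $P$ touches the interior of $P$, which is disjoint from $Q$. So the paths share no edge.

Acceptance means $\xi_P\omega\xi_P^{-1}=\xi_Q\omega'\xi_Q^{-1}$ for some $\omega,\omega'\in H\setminus\{1\}$. If $P$ contains an outlier, send all other free generators of $\Gamma$ to $1$. The right side then lies in $H$ and the left side does not, a contradiction. Hence $P$ is good and $a_z$ is true. The same argument applies to the equation $\xi_P\omega=\xi_Q\omega'$ of the pose variant.

Lemma A.1 also shows that Section 3.4 keeps exactly the good edges between accepted scans. Likewise, the equality in Section 3.5 says $\xi_{zi}H=\xi_{zj}H$, which holds exactly when both edges are good.

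### A.2. There are enough compasses

Let $K\ge2$ and $\sigma\in[0,1/2]$. The expected number of good $\ell$-cycles with nontrivial product is

$$\mu\ge\frac{c^\ell}{3\ell K_{\max}}\ge c\,n^\sigma .$$

Two distinct intersecting cycles form a subgraph with $v<e\le2\ell$. By (1), the expected number of such good pairs is at most $c^{2\ell}n^{-1+o(1)}$. This is $o(\mu)$, because $c^\ell\le n^{1/2+o(1)}$. By Chebyshev's and Markov's inequalities, w.h.p. at least $\mu/2$ of these cycles are disjoint. So there are at least $n^\sigma$ seeds.

The expected number of $\ell$-cycles in $\mathcal G$ is at most $d^\ell$. For every $K$, preprocessing therefore takes $\lesssim n^{\theta\sigma}$ operations w.h.p.

### A.3. The seeds spread

Put $\gamma=1/(32K_{\max}^2)$ and $\delta=\gamma/13$.

**Lemma A.2.** *W.h.p. the following hold.*

1. *For every $A$ with $|A|\le n/c$ and each $k$, at least $c|A|/12$ scans of $V_k$ have a good edge to $A$.*
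2. *For all disjoint $U,U'$ of size at least $\delta n$, all choices of $k_i\in H$, and all $h\in H$, some good edge $ij$ from $U$ to $U'$ has $k_i^{-1}h_{ij}k_j=h$.*
3. *For every $U$ with $\delta n\le|U|<n$, some scan outside $U$ has two good edges into $U$.*

*Proof.* (1) The number of such scans outside $A$ is binomial with mean at least $c|A|/6$. It falls below $c|A|/12$ with probability at most $\exp(-c|A|/48)\le n^{-2|A|}$. Take a union bound.

(2) Each of the $2^{O(n)}$ choices fails with probability at most $\exp(-\delta^2cn/K_{\max})$.

(3) The scans outside $U$ fail independently, each with probability at most $(1+c)\exp(-c(|U|-1)/n)$. If there are $w\le n/2$ of them, the union bound is $n^w\exp(-cw/3)$. Otherwise it is $2^n\exp(-\Omega(cn))$. ∎

**Lemma A.3.** *W.h.p., for every set $S$ of $1\le s\le s_*$ seeds with true values, one round accepts at least $\gamma c^2s$ scans.*

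*Proof.* After the poses are removed, a true value at $u$ is an element $\omega_u\in H$. Good edges act on it by conjugation, or by left multiplication in the pose variant.

Fix $S$ and the $\omega_u$. Choose $A_0\subset S$ of size $\lceil s/K_{\max}\rceil$ whose values lie in one orbit, and fix $\omega_*$ in that orbit. For $k=1,2$, grow disjoint layers $A_1^k,\dots,A_{t-1}^k\subset V_k\setminus S$ from $A_0$. Layer $j$ has size $m_j=\min(m,b^j|A_0|)$, and each of its scans has a chosen good edge to the previous layer.

Lemma A.2(1) makes this possible. When layer $j+1$ is chosen, at most $(K_{\max}+2)m_j$ scans are excluded, and $c/12-K_{\max}-2\ge b$. The construction exposes only pairs with an endpoint in a layer of index at most $t-2$.

At least $n/2$ scans $z$ lie outside $S$ and all layers. Their pairs with the last layers are unexposed. Each such pair is a good edge delivering $\omega_*$ to $z$ with probability at least $c/(nK_{\max})$. So $z$ receives $\omega_*$ from side $k$ with probability at least $cm/(2nK_{\max})$, independently over $z$ and $k$.

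The expected number receiving it from both sides is at least $2\gamma c^2s$. The number falls below $\gamma c^2s$ with probability at most $\exp(-\gamma c^2s/4)$. Since $c^2\gg\log n$, we may sum over all $s$ and the at most $(nK)^s$ choices of seeds and values. ∎

### A.4. Proof of Theorem 4.1(1) and Proposition 4.2

After $O(\log n)$ rounds, at least $\gamma n/2$ scans are accepted. The component $U$ contains at least a third of them. Otherwise they would split into two unions of components, each with at least a third, contradicting Lemma A.2(2).

On $U$ we have $Y_i=X_ik_iX_r^{-1}$ with $k_i\in H$. Lemma A.2(2), applied to two halves of $U$, gives $\hat H=X_rHX_r^{-1}$. Lemma A.2(3) shows that postprocessing reaches every scan.

By the choice of $t$, a round costs $O(ts(2d)^t)\lesssim s(n/s)^{\theta/2}$. This is nonincreasing in $s$. We have $s\ge n^\sigma$ for $K\ge2$, and $s\ge1$ for $K=1$. Sections 3.4 and 3.5 cost $O(nd)$. For the default $\sigma$,

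$$\theta\sigma=\sigma+(1-\sigma)\frac\theta2=\frac{\theta^2}{3\theta-2}\ge\max\Big\{1,\frac\theta3\Big\}.$$

This proves Theorem 4.1(1).

On a real RAM, equal values are found by sorting. The only other cost is listing cycles. Enumerate the paths of lengths $\lfloor\ell/2\rfloor$ and $\lceil\ell/2\rceil$, and join those with equal endpoints. There are $\lesssim nd^{\ell/2}$ paths. Two distinct joined paths form a subgraph with $v\le e\le\ell$, so by (1) there are w.h.p. $\lesssim d^\ell$ such pairs. The $\sigma$ of Proposition 4.2 satisfies $\max\{1+\theta\sigma/2,\ \theta\sigma\}\le\sigma+(1-\sigma)\theta/2$, which proves the proposition. ∎

## B. The Lower Bound

We construct an observer who reproduces everything the algorithm sees, yet learns little about which edges are good.

We may assume that the algorithm is deterministic and $\zeta\le1/2$. Put $\varepsilon=\zeta/6$ and $\Lambda=n^{(1-\zeta)\tau}$. In this section $\sigma=\theta/(3\theta-2)$ if $K\ge2$, and $\sigma=0$ if $K=1$. Define

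$$s=n^\sigma,\qquad \ell_1=(1-\varepsilon)(1-\sigma)L,\qquad g=\ell_1\log c=(1-\varepsilon)\log(n/s).$$

Let $\ell_0=(1-\varepsilon)\sigma L$ if $K\ge2$, and $\ell_0=\ell_1$ if $K=1$. In both cases $\ell_0\le\ell_1$ and $s\le\Lambda$.

### B.1. Tests

The observer knows $\mathcal G$ and all modes. It learns about good edges only by *tests*. A test names an edge set $J$ and *passes* if all of $J$ is good.

Given the history, a set $J$ disjoint from the sets that have passed will pass with probability at most $p_g^{|J|}$. Indeed, the failed tests form a decreasing event in the remaining independent edges. By Harris's inequality [11], an increasing and a decreasing event are nonpositively correlated.

### B.2. Contracting balanced cycles

Cycles in a multigraph include loops and pairs of parallel edges. A cycle is *balanced* if its modes multiply to $1$. Such a cycle yields no compass, so the observer can afford to learn all the short ones.

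While there is a good balanced cycle of length at most $(1-\varepsilon)L$, the observer finds one by tests and contracts it. Before contracting, it makes the modes on the cycle equal to $1$. To do so it replaces $X_i$ by $X_ik_i$, $\xi_{ij}$ by $k_i^{-1}\xi_{ij}k_j$, and $h_{ij}$ likewise, with $k_i\in H$ constant on each current node. This changes neither the data nor the cosets $X_iH$.

Call the final multigraph $\mathcal G'$. A node formed by contraction is a *blob*. By induction, a blob is a connected good subgraph of some cycle rank $r\ge1$ with at most $(1-\varepsilon)Lr$ edges. By (1), the expected number of such subgraphs with rank $r$ and at most $\log^3n$ edges is at most $n^{1-\varepsilon r+o(r)}$.

The first blob of rank above $2/\varepsilon$ would have $O(L^2)$ edges, so w.h.p. there is none. Thus blobs have at most $\rho=2L/\varepsilon$ scans. The expected number of candidate blobs of rank at most $2/\varepsilon$ is $\beta\le n^{1-\varepsilon+o(1)}$.

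For an edge set $F$ of $\mathcal G'$, let $v(F)$ count the nodes it touches, and let $\operatorname{ex}(F)=|F|-v(F)$ be its *excess*. Let $w(F)$ be its total weight, where a good edge weighs $\log c$ and an outlier weighs $\log d$.

**Lemma B.1.** *W.h.p. the following hold in $\mathcal G'$.*

1. *Every nonempty $F$ satisfies $\operatorname{ex}(F)\log(n/v(F))\le(1+\varepsilon/2)\,w(F)$.*
2. *There are at most $c^{\ell_0}n^{o(1)}$ good cycles of length at most $\ell_0$.*
3. *From each node there are $\lesssim d^t$ paths of length $t\le4L$.*

*Proof.* Let $M=\lceil8/\varepsilon\rceil+1$. Consider configurations made of $j$ disjoint candidate blobs, $v-j$ further scans, and $e$ further edges among them, of total weight $w$. Assume $v/2\le e\le Mv$. For a given number of good edges, their expected number is at most

$$\frac{\beta^j}{j!}\,\frac{n^{v-j}}{(v-j)!}\,\frac{(v+j\rho)^{2e}}{e!}\,\frac{\exp(w)}{n^e}\ \le\ C^e\Big(\frac vn\Big)^{e-v}n^{-\varepsilon j/2}\exp(w),\tag{2}$$

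where $C$ is absolute. Here we used $(1+j\rho/v)^{2e}\le\exp(2Mj\rho)=n^{o(j)}$. Hence the expected number of configurations violating

$$(e-v)\log(n/v)+\tfrac\varepsilon2\,j\log n\le(1+\tfrac\varepsilon8)\,w\tag{3}$$

is at most $\sum_{e\ge1}O(e^3)(Cc^{-\varepsilon/8})^e=o(1)$.

Inequality (3) gives part 1 when $|F|\le Mv(F)$. Otherwise apply it to the $Mv(F)$ lightest edges, keeping all the nodes. This gives $|F|\log(n/v(F))\le\frac M{M-1}(1+\frac\varepsilon8)w(F)$, which suffices.

Part 2 follows from (2) with $e=v$ and Markov's inequality.

For part 3, inequality (3) shows that a path of length at most $4L$ meets $O(\theta/\varepsilon)$ blobs. Blobs have degree at most $2d\rho$, and other nodes have degree at most $2d$. A simple random walk therefore follows each such path with probability at least $(2d)^{-t}\rho^{-O(\theta/\varepsilon)}$. ∎

### B.3. The observer's rules

**Stored walks.** Add an apex $o$ to $\mathcal G'$. For each scan $i$, add a *spoke* labeled $X_i$ from $o$ to the node containing $i$. Label each other edge by its $\xi$.

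The *cover* has vertices $(x,y)$, where $x$ is a node or the apex and $y\in\Gamma$. An edge from $x$ to $x'$ with label $\xi$ lifts to edges from $(x,y)$ to $(x',y\xi)$. By the normal form in a free product, spokes and outliers lift to bridges. So every cycle in the cover projects to good edges.

A register with value $Y$ is stored as a closed walk at $o$ whose lift is a path from $(o,1)$ to $(o,Y)$.

- For $T_{ij}$, use spoke $i$, the edge $ij$ (omitted if contracted), and spoke $j$ reversed.
- For an inverse, reverse the walk.
- For a product, concatenate the lifts. Follow the first until it first meets the second, then follow the second. The switching point is the *junction*.

Thus a product is a prefix of one stored walk followed by a suffix of another. Stored walks may be read in either direction.

**State.** The observer keeps a set $F$ of edges of $\mathcal G'$ whose status it knows, and a *catalog* of edge sets. Let $S$ be the set of nodes touched by $F$. The *gain* of an edge set $J$ is $\operatorname{ex}(F\cup J)-\operatorname{ex}(F)$. An *entry path* is a path whose last node, and no other, lies in $S$.

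Initially $F$ is the union of all good cycles of length at most $\ell_0$, found by tests. Every set that passes a test below is added to $F$. No test is repeated.

**Catalog rule.** When an uncontracted edge is loaded, add its singleton to the catalog. When a product is stored, do the following in each direction from its junction.

List the distinct edges of $\mathcal G'$ outside $F$ in order of first appearance. If there are more than $\ell_0$, test the first $\lfloor\ell_0\rfloor+1$. If the test passes, form the list again and repeat.

Then add to the catalog every union of two initial segments of length at most $\ell_0$, one from each final list. The catalog has $O(\Lambda L^2)$ sets, each of size at most $2L$. It has the following property:

$(*)$ *For every good subwalk $P$ of a stored walk, the edges of $P$ outside $F$ form $A^0\setminus F$ for some catalog set $A^0$, or there are none.*

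Indeed, a subwalk either lies in an older walk or crosses the new junction. In the second case, its edges outside $F$ form initial segments of the two lists. Neither segment is longer than $\ell_0$, since the last test failed or the list was short. The property persists as $F$ grows.

**Closure rules.** After each operation, apply the following until nothing more can be added. Always give priority to R1.

- **R1.** If $J$ is disjoint from $F$, $1\le|J|\le\log^2n$, and $|J|\log d\le g\cdot\operatorname{gain}(J)$, test its edges one by one and add all of $J$ to $F$.
- **R2.** Test every $J$ disjoint from $F$ with $|J|\le\ell_1$ and positive gain.
- **R3.** Test every $A=A^0\setminus F$ with $A^0$ in the catalog and $|A|>\ell_0$.
- **R4.** For every $A=A^0\setminus F$ with $A^0$ in the catalog, test every $A\cup B$ with $|B|\le|A|$ and $|A|+|B|>\ell_1$, where $B$ is formed as follows. It consists of at most two successive paths, edge-disjoint from each other and from $F\cup A$. Each starts at a node of $A$ or of the previous path. Each either ends at such a node or is an entry path.

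Let $N$ count the initial cycles together with the passes under the catalog rule, R3 and R4. The observer *gives up* if $\max\{N,v(F)\}>s/2$.

### B.4. The observer can simulate the algorithm

**Lemma B.2.** *Suppose the closure rules add nothing more. If a cycle in the cover consists of lifts of two subwalks $P,Q$ of stored walks, then its projection $Z$ lies in $F$.*

*Proof.* The closed walk $Z$ is good and non-backtracking. Let $A$ and $A'$ be the sets of edges of $P$ and $Q$ outside $F$. Assume $|A|\ge|A'|$, and suppose $A\ne\emptyset$. By $(*)$ and R3, both sets have size at most $\ell_0$. So $A'$ contains no cycle, by the initialization. It also contains no path between two nodes of $S$, by R2.

Follow $Q$, whose ends are nodes of $F\cup A$. When it first uses an edge outside $F\cup A$, follow it until it next reaches a node of $F\cup A$. By the preceding paragraph, this segment is a path whose ends are not both in $S$. Add it to $B$, which raises the gain by one. Repeat with $F\cup A\cup B$ until $A\cup B$ has positive gain or $Q$ is exhausted.

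Since $P$ is connected, $A$ has gain at least $-1$, so at most two paths are added. Also $|B|\le|A'|\le|A|$. Thus $A\cup B$ is a good set of the form in R4. It was not added to $F$, so $|A\cup B|\le\ell_1$. By R2 its gain is not positive. Hence $Q$ was exhausted, and $A\cup B$ consists of all edges of $Z$ outside $F$.

Every node of $Z$ outside $S$ has degree at least two in $A\cup B$. Nonpositive gain then forces $A\cup B$ to avoid $S$ and be 2-regular. So $Z$ winds around a single cycle $J=A\cup B$.

If it winds once, $J$ is good and balanced of length at most $(1-\varepsilon)L$, and it would have been contracted. If it winds more than once, $P$ or $Q$ covers all of $J$. Then $|J|\le\ell_0$, and $J$ was put in $F$ initially. Both cases are contradictions. ∎

**Lemma B.3.** *In the same situation, the observer can determine all coincidences between the lifts of two stored walks started at a common point.*

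*Proof.* The observer computes with a pretended labeling, in which every edge outside $F$ is a free generator. Substituting the true labels is a homomorphism, so pretended coincidences are true ones.

Conversely, consider two consecutive true visits of the second lift to the first. The two subpaths between these points are either the same edge or form a cycle. By Lemma B.2, such a cycle consists of good edges in $F$, whose pretended labels are correct. By induction along the second lift, every true coincidence is a pretended one. ∎

Unless it gives up, the observer can therefore form all products and decide all equalities. It knows the algorithm's entire run.

### B.5. The observer learns little

Assume the conclusions of Lemma B.1, and put $\kappa=(s/n)^{1-2\varepsilon}$.

**Lemma B.4.** *For $t\le4L$, each of the following numbers is $\lesssim1+\kappa d^t$:*

1. *the number of paths of length $t$ between two given nodes;*
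2. *the number of paths of length $t$ from a given node that are entry paths at some moment when R1 does not apply.*

*Proof.* Let $t_0=\lfloor(1-2\varepsilon)\log(n/s)/\log d\rfloor$. It suffices to prove a polylogarithmic bound for lengths at most $t_0$. For a longer path, Lemma B.1(3) then gives $\lesssim d^{t-t_0}\lesssim\kappa d^t$ choices for its first $t-t_0$ steps.

(1) Add the short paths one at a time, skipping those with no new edge. After $k$ paths, the union has excess at least $k-2$, weight at most $k(1-2\varepsilon)\log n$, and $O(kL)$ nodes. Lemma B.1(1) rules out $k=\lceil3/\varepsilon\rceil$, and then bounds the cycle rank of the whole union by a constant. A connected multigraph of cycle rank $r$ has at most $2^r$ paths between two nodes.

(2) Fix such a moment and a node outside $S$. Add its short entry paths one at a time. The first has gain zero, and each later one with a new edge raises the gain. If the gain reached $k=\lceil1/\varepsilon\rceil$, it would do so with at most $k+1$ paths. Their union $J$ would satisfy

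$$|J|\log d\le(k+1)(1-2\varepsilon)\log(n/s)\le kg,$$

and R1 would apply. So, with $S$ identified to a point, the union has cycle rank less than $k$. There are thus at most $2^k$ short entry paths at any such moment.

As $S$ grows, a path stops being an entry path only when a shorter prefix, possibly trivial, becomes one. Hence whenever the family changes, its vector of counts by length increases lexicographically. There are at most $(t_0+2)^{2^k}$ such vectors. ∎

We now sum the bounds $p_g^{|J|}$ over the tests counted by $N$. Recall that $p_g=c^{1-\theta}$.

A catalog set has $O(L)$ remainders $A^0\setminus F$ over time. The catalog rule makes at most $2\Lambda$ failed tests, and at most $s$ tests pass before the observer gives up. So the catalog rule and R3 make $\lesssim\Lambda$ tests. For both choices of $\ell_0$, each has

$$p_g^{|J|}\le p_g^{\ell_0}\le s\,n^{-\tau+\varepsilon\theta}.$$

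For R4, note that $(1+\kappa d^{t})(1+\kappa d^{t'})\le1+3\kappa d^{t+t'}$. By Lemma B.4, there are $\lesssim\Lambda(1+\kappa d^{\ell/2})$ tests of size $\ell$, where $\ell_1<\ell\le4L$. Since $p_g\sqrt d\le1$,

$$p_g^{\ell}(1+\kappa d^{\ell/2})\le p_g^{\ell_1}+\kappa\,(p_g\sqrt d)^{\ell_1}\le2\,(n/s)^{-(1-2\varepsilon)\theta/2}\le2s\,n^{-\tau+\varepsilon\theta}.$$

The total is $\lesssim s\,n^{-\zeta\tau+\varepsilon\theta}\le s\,n^{-\varepsilon\theta}$, because $\tau\ge\theta/3$. For large $n$ it is at most $sn^{-\varepsilon}$. Stop the process before this sum exceeds $sn^{-\varepsilon}$ and apply Markov's inequality. It follows that w.h.p. at most $sn^{-\varepsilon/2}$ of these tests pass.

*Case $K=1$.* Here $s=1$, so w.h.p. none of them passes. There are no initial cycles, because all cycles are balanced. With $F$ empty, Lemma B.1(1) prevents any addition by R1 or R2. So $F$ stays empty.

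*Case $K\ge2$.* Since $\sigma\ge1/3$, Lemma B.1(2) gives $N\le sn^{-\Omega(1)}$. Consider the potential $\Phi=w(F)-g\operatorname{ex}(F)$. Additions by R1 and R2 do not increase it. Every other addition has at most $4L$ edges, all good, so $\Phi\le8N\log^2n$.

Up to and including the step at which the observer would give up, $v(F)\le s$. Lemma B.1(1) then gives $g\operatorname{ex}(F)\le(1-\varepsilon/2)w(F)$. Therefore

$$\tfrac\varepsilon2|F|\le\Phi\le8N\log^2n=o(s).$$

In both cases, w.h.p. the observer does not give up.

### B.6. Proof of Theorem 4.1(2)

After the run, choose $(i,j)$ uniformly at random. Since blobs have at most $\rho$ scans and $|S|\le s\le\sqrt n$, w.h.p. $i$ and $j$ lie in different nodes and the node of $i$ is outside $S$. By Lemma B.3, the observer can compute the walk representing $Y_iY_j^{-1}$ without further tests.

The lift of this walk is self-avoiding, so no free generators cancel in its word. If $(i,j)$ is correct, the walk must consist of spoke $i$, a nonempty good walk, and spoke $j$ reversed. Its second edge is then a good edge outside $F$. The observer can name this edge in advance, so by Section B.1 it is good with conditional probability at most $p_g\le1/c$. Thus $(i,j)$ is correct with probability $o(1)$. ∎

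## C. Proof of Theorem 4.3

Put $W=N(H)/H$. The law of $\xi_{ij}$ is invariant under inversion and under conjugation by $N(H)$.

Composing estimates shows that $\operatorname{err}$ satisfies the triangle inequality. Composing measurements along a path gives $\operatorname{err}(i,j)\le\eta\|i-j\|_1$. For part 1, it therefore suffices to take $D=D^*$ and pairs on a coordinate axis.

### C.1. Noisy compasses and trivial $W$

Fix $\delta>0$, and choose $r$ with $K(1-1/K)^r\le\delta/2$. At scan $i$, consider the $r$ triangles

$$\{i+(2a-2)e_1,\ i+(2a-1)e_1,\ i+2ae_1\},\qquad 1\le a\le r.$$

Let $g_a$ be the product along unit edges from $i$ to triangle $a$, around it, and back. Each triangle has its own long edge. So without noise, the $g_a$ would be independent and uniform on $X_iHX_i^{-1}$. Noise moves each by at most $2\Sigma$, where $\Sigma$ is the sum of $\operatorname{dist}(\nu,1)$ over the $3r$ edges.

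Choose $\hat X_i$ to minimize the Hausdorff distance between $\{g_a\}$ and $\hat X_iH\hat X_i^{-1}$. Put $u=X_i^{-1}\hat X_i$. If the noiseless products exhaust $X_iHX_i^{-1}$, then $uHu^{-1}$ is within $4\Sigma$ of $H$. By compactness, $u$ is then within $\delta$ of $N(H)$ once $\Sigma$ is small enough.

Let $n_i\in N(H)$ be nearest to $u$. For small $\eta$, we obtain

$$\operatorname{dist}(\hat X_i,X_in_i)\le\delta\tag{4}$$

outside a failure event of probability at most $\delta$. This event depends only on the modes and noise of the $3r$ edges.

If $W$ is trivial, $\hat X_i\hat X_j^{-1}$ has expected error $O(\delta)$ for all $i,j$.

### C.2. Finite $W$ and $D=2$

Take $6\delta$ smaller than the least distance between elements of $N(H)$. Use the coarse grid $(2r+1)\mathbb Z^2$, and let $w_a\in W$ be the class of $n_a$. For a coarse edge $ab$, let $T_{ab}$ be the product along its straight path of unit edges. Round $\hat X_a^{-1}T_{ab}\hat X_b$ to $N(H)$, and let $y_{ab}\in W$ be its class.

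Call $ab$ *faulty* if the failure event occurs at $a$ or $b$, or if the total noise on the path exceeds $\delta$. For small $\eta$ this has probability at most $3\delta$. These events are independent over vertex-disjoint coarse edges. On an edge that is not faulty, $y_{ab}=w_a^{-1}w_b$.

Given coarse vertices $i,j$, take a box containing them with margin greater than their distance. Choose a labeling $\hat w$ of the box that minimizes the number of edges with $\hat w_a^{-1}\hat w_b\ne y_{ab}$. Call $ab$ a *wall* if $\hat w_a^{-1}\hat w_b\ne w_a^{-1}w_b$. Two walls are adjacent if they lie on a common square.

At least half of the edges in any component of walls are faulty. To see this, replace the estimated edge values by the true ones on that component. Each square then carries entirely estimated or entirely true values, so the result still comes from a labeling. It would have fewer disagreements if most edges of the component were not faulty.

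Suppose $\hat w_i^{-1}\hat w_j\ne w_i^{-1}w_j$. Then the walls separate $i$ from $j$. By planar duality, one component either surrounds $i$ or $j$, or runs from the segment between them to the boundary. If it has $m$ edges, it comes within $m$ coarse steps of $i$ or $j$. There are at most $C^m$ such connected sets, for an absolute $C$.

Any $m/2$ edges contain a matching of size at least $m/8$. So the error probability is at most $\sum_{m\ge1}(2C)^m(3\delta)^{m/8}$, which tends to $0$ with $\delta$.

Output $\hat X_i\hat n\hat X_j^{-1}$, where $\hat n\in N(H)$ represents $\hat w_i^{-1}\hat w_j$. When this class is right and (4) holds at both ends, the error is at most $2\delta$. Other scans are joined to the coarse grid with error $O(r\eta)$.

### C.3. Dimension three

We use the following theorem of [3]. There is a law on infinite paths from $0$ in $\mathbb Z^3$, each step increasing one coordinate by one, such that two independent samples share at least $k$ edges with probability at most $C\exp(-\beta k)$, for constants $C,\beta>0$.

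Some coordinate, say the first, is unbounded with probability at least $1/3$. Condition on this. Stop the path when it first reaches $x_1=m$, and continue by its mirror image to $j=2me_1$. Condition further on a finite family of paths of probability at least $1/2$. For two independent samples $P,P'$ of the resulting path, the number $I$ of shared edges has an exponential tail, uniformly in $m$.

Let $\pi$ be an irreducible unitary representation of $G$, and let $\Pi$ project onto its $H$-fixed vectors. By Schur's lemma, $\mathbb E\,\pi(\xi)=\lambda\Pi$ with $\lambda=1-O_\pi(\eta)$ real. Define

$$M_\pi=\mathbb E_P\big[\lambda^{-|P|}\pi(T_P)\big],\qquad\text{so that}\qquad \mathbb EM_\pi=\pi(X_0)\,\Pi\,\pi(X_j)^{-1}.$$

Expand $\mathbb E\|M_\pi\|_F^2$ over $P,P'$ and condition on the shared edges. Each unshared edge contributes a factor $\lambda\Pi$. If $P\ne P'$, the remaining trace is that of a product of contractions with a factor $\Pi$. Its modulus is at most $\operatorname{rank}\Pi=\|\mathbb EM_\pi\|_F^2$. If $P=P'$, then $I\ge2m$. Hence

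$$\mathbb E\|M_\pi-\mathbb EM_\pi\|_F^2\le\dim\pi\cdot\Big(\mathbb E\lambda^{-2I}-1+\mathbb E\big[\lambda^{-2I};\,I\ge2m\big]\Big).$$

This tends to $0$ with $\eta$, uniformly over $m\ge\eta^{-1/2}$.

By the Peter–Weyl theorem, the closed subgroups $\{u:\pi(u)\Pi=\Pi\}$ intersect in $H$. Finitely many suffice, by the descending chain condition for compact Lie groups. Choose $\hat R$ to maximize $\sum_\pi\operatorname{Re}\operatorname{tr}(\pi(R)^*M_\pi)$ over this finite family. With $\mathbb EM_\pi$ in place of $M_\pi$, the maximizers are exactly $X_0HX_j^{-1}$. By compactness, the expected error tends to $0$, uniformly in the poses.

Shorter distances, and one extra step for odd distances, are covered by $\operatorname{err}(i,j)\le\eta\|i-j\|_1$. This proves part 1.

### C.4. Lower bounds

In each case we fix $u\in N(H)\setminus H$. We compare the poses $X\equiv1$ with alternatives having $X_i=u$ and $X_j=1$. The targets are $H$ and $uH$. If the two data laws are within $\Delta$ in total variation, Le Cam's two-point bound gives

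$$\operatorname{err}(i,j)\ge\tfrac12(1-\Delta)\operatorname{dist}(u,H).$$

It remains to make $\Delta\to0$ as $|i-j|\to\infty$.

*Infinite $W$ and $D\le2$.* The group $N(H)$ contains a nontrivial one-parameter subgroup $\exp(tA)$. Scale $A$ so that $u=\exp(A)\notin H$. The graph is recurrent, so there is a finitely supported $\varphi$ with $\varphi(i)=1$ and arbitrarily small energy $\sum_{ab}(\varphi(a)-\varphi(b))^2$. For distant $j$ we have $\varphi(j)=0$.

Take $X_a=\exp(\varphi(a)A)$. By conjugation invariance, $T_{ab}$ has the law of $\exp((\varphi(a)-\varphi(b))A)\,\xi$. Since $\xi$ has a smooth positive density, the total Kullback–Leibler divergence is at most a constant depending on $f$ times the energy. Pinsker's inequality makes $\Delta$ arbitrarily small.

*Nontrivial $W$ and $D=1$.* Let $i<j$, and choose $m$ uniformly among the even integers in $[i,j)$. Take $X_a=u$ for $a\le m$ and $X_a=1$ otherwise. Only the three edges crossing this cut change their law, and these triples are disjoint for different $m$. The likelihood ratio of the mixture is thus an average of independent, uniformly bounded variables of mean one. It tends to $1$ in $L^1$, so $\Delta\to0$.

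These cases cover every $D<D^*$. ∎
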